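# Sample Complexity of Zero-Inflated Poisson Bayesian Networks: A Logarithmic–Exponential Dichotomy at Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated Poisson Bayesian networks (ZIPBNs) are identifiable from cross-sectional data. We determine how far this can be strengthened to a finite-sample guarantee. Consider fully observed ZIPBNs with $p$ nodes, bounded in-degree, intercepts in a sufficiently large fixed interval, and edge coefficients in a compact set that excludes the origin. We show that the minimax sample size for recovering the graph is either of order $\log p$ or exponential in $p$, and we give the exact condition on the coefficient set that decides between the two. Networks with only inhibiting edges are easy. So are networks with only activating edges, although their counts may have infinite means. Allowing both kinds makes the problem exponentially hard, even for trees. We also show that, for any Markov equivalence class of bounded in-degree, logarithmically many additional observed nodes and suitable bounded parameters make all its members indistinguishable from a given number of samples. A corresponding dichotomy holds for log-linear Poisson networks.

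## 1 Introduction

This paper studies the number of observations needed to learn a causal graph from zero-inflated counts. Distributional assumptions can make a Bayesian network (BN) identifiable beyond its Markov equivalence class (MEC). Identifiability, however, only says that different graphs give different distributions. It does not say whether a sample of reasonable size can tell them apart.

For many sparse graphical models on $p$ nodes, the required sample size is logarithmic in $p$. Gao *et al.* (2022) obtained the optimal rate for equal-variance Gaussian BNs with bounded condition number and edge weights bounded away from zero. Ghoshal & Honorio (2017) proved lower bounds for exponential-family BNs, of order $\log p$ for bounded in-degree and of order $p$ for dense graphs. For Ising models, Santhanam & Wainwright (2012) found exponential lower bounds, which require growing degrees or growing weights.

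Less is known for counts. Park & Raskutti (2015) learned Poisson BNs through overdispersion. For the log link, Park & Park (2019) showed that order $d^2\log^9p$ samples suffice at in-degree $d$. Their assumptions include incoherence and a logarithmic bound on every observed count. Choi *et al.* (2020) introduced the ZIPBN and proved its identifiability, and Choi & Ni (2023) and Yu *et al.* (2023) treated other zero-inflated families. Recently, Taskin *et al.* (2026) proved consistency of an order-based ZIPBN score for fixed $p$. We know of no published minimax rate for ZIPBNs.

Our motivation is the simulation design of Choi *et al.* (2020). Every edge of a ZIPBN has two coefficients: $\alpha$ acts on the probability of a structural zero, and $\beta$ acts on the Poisson rate. The identifiability theorem allows all signs, but the simulations use only $\alpha>0$ and $\beta<0$, with ranges selected to avoid degenerate data. Positive log-linear feedback has long been known to make counts explode (Zeger & Qaqish, 1988; see also Besag, 1974). One might therefore guess that explosion is what separates learnable networks from unlearnable ones.

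We find the exact boundary, and it differs from this guess. Fix the in-degree, a compact set of allowed nonzero pairs $(\alpha,\beta)$, and a sufficiently large bound on the intercepts. Theorem 1 shows that order $\log p$ samples are necessary and sufficient in two cases, and that the sample size is exponential in $p$ in all others. One of the two easy cases contains the most explosive networks, and we learn these without any moment or incoherence condition. Theorem 2 shows that the exponential obstruction also applies to the directions of edges with large causal effects. Theorem 3 gives the dichotomy for Poisson BNs.

## 2 Zero-inflated Poisson Bayesian networks

### 2.1 Sampling model

Let $\mathcal G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, and let $pa(j)$ be the set of parents of $j$. In a ZIPBN, the counts $\boldsymbol X=(X_1,\dots,X_p)$ have joint distribution $\prod_j q_j(x_j\mid\boldsymbol x)$, where

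$$
q_j(y\mid \boldsymbol x)=\eta_j I(y=0)+(1-\eta_j)\frac{e^{-\lambda_j}\lambda_j^y}{y!}.\tag{1}
$$

With $\sigma(t)=1/(1+e^{-t})$, the two parameters are

$$
\eta_j=\sigma\Big(\delta_j+\sum_{k\in pa(j)}\alpha_{jk}x_k\Big),\qquad L_j=\log\lambda_j=\gamma_j+\sum_{k\in pa(j)}\beta_{jk}x_k.\tag{2}
$$

We assume causal sufficiency and observe $n$ independent copies of $\boldsymbol X$.

Fix an integer $d\ge1$, a number $K\ge0$, and a nonempty compact set $\mathcal C\subset\mathbb R^2\setminus\{(0,0)\}$. Consider all ZIPBNs on $p$ nodes such that

- every node has at most $d$ parents (out-degrees are unrestricted);
- $|\delta_j|,|\gamma_j|\le K$ for every node;
- $(\alpha_{jk},\beta_{jk})\in\mathcal C$ for every edge.

Let $n^*(p)$ be the smallest $n$ for which some estimator returns $\mathcal G$ with probability at least $2/3$ for every network in this class. The estimator may depend on $(\mathcal C,K,d)$. Since $\mathcal C$ is bounded away from the origin, no difficulty comes from vanishing coefficients.

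### 2.2 Sample complexity

Call a pair $(\alpha,\beta)$ *activating* if $\alpha<0<\beta$, and *inhibiting* if $\beta<0<\alpha$. We distinguish two kinds of coefficient sets.

- $\mathcal C$ is **damped** if no nonnegative linear combination of at most $d$ of its elements is activating.
- $\mathcal C$ is **excitatory** if $\alpha\le0<\beta$ for all $(\alpha,\beta)\in\mathcal C$.

For $d\ge2$, Carathéodory's theorem for cones shows that $\mathcal C$ is damped exactly when its convex hull contains no activating pair.

**Theorem 1.** *Fix $\mathcal C$, $K$ and $d$ as above. There are constants $c,C>0$, depending only on these, such that the following hold for all sufficiently large $p$.*

*(i) If $\mathcal C$ is damped or excitatory, then $c\log p\le n^*(p)\le C\log p$.*

*(ii) If $\mathcal C$ is neither and $K\ge K_0(\mathcal C)$, then $e^{cp}\le n^*(p)\le e^{Cp}$. Here $K_0(\mathcal C)$ is finite, and it is zero if $\mathcal C$ contains an activating pair.*

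*The upper bound $e^{Cp}$ holds for all $\mathcal C$ and $K$, even without a bound on the in-degree.*

The main idea is that a graph can be read from two kinds of observations. The first kind consists of those in which a small set of nodes is almost entirely zero. In a damped network these have probability bounded below. In any network of the class they have probability at least $e^{-Cp}$.

The second kind consists of those in which $X_j$ is very large, since $\log X_j$ then reveals $L_j$ almost exactly. In an excitatory network, large parents produce a large child with probability bounded below, so the information is not lost.

In every remaining case we can build an amplifier whose output is small with exponentially small probability. We can then attach a node whose distribution stops responding once its parent is large. Neither kind of observation is then available for that node. The detailed proof is in Section A of the Supplementary Material.

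### 2.3 Markov equivalence in finite samples

The example just described hides an edge whose child hardly responds to it in the observed data. The next theorem hides the directions of edges that create strong dependence, and it does so for an arbitrary MEC.

For a DAG $H$, let $H^+$ be obtained by adding an observed path $W_1\to\cdots\to W_h$ and an edge from $W_h$ to every node of $H$. Write TV for total variation distance.

**Theorem 2.** *Let $\mathcal H$ be an MEC of DAGs with $m$ nodes and in-degree at most $d$, and let $h\ge1$. There is a distribution $P^\circ$, and for each $H\in\mathcal H$ a ZIPBN $P_H$ with graph $H^+$, with the following properties.*

*(i) All edge coefficients lie in $\{(-1,1),(0,1),(1,0)\}$, and all intercepts are at most $(d+1)\log2$ in absolute value.*

*(ii) $\mathrm{TV}(P_H,P^\circ)\le Cme^{-ch}$, where $c,C>0$ depend only on $d$.*

*(iii) Under $P^\circ$, each of the $m$ variables is positive with probability at least $2^{-d-2}$, and two adjacent ones are never positive together.*

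*Consequently, the success probability of any graph estimator, averaged over $H\in\mathcal H$, is at most $1/|\mathcal H|+Cnme^{-ch}$.*

Thus $h=O(\log(mn))$ additional nodes reduce the choice within the MEC to essentially a random guess. The bound covers every procedure, including posterior inference under any prior with exact computation.

### 2.4 Poisson Bayesian networks

Setting $\eta_j=0$ in (1) gives the log-linear Poisson BN. Define $n^*(p)$ as before, with $\beta_{jk}$ in a nonempty compact set $\mathcal C\subset\mathbb R\setminus\{0\}$.

**Theorem 3.** *Fix $\mathcal C$, $K\ge0$ and $d\ge1$. For Poisson BNs, $n^*(p)$ is of order $\log p$ if all elements of $\mathcal C$ have the same sign. Otherwise $\log n^*(p)$ is of order $p$.*

For fixed $d$ and bounded coefficients of one sign, this improves the $\log^9p$ of Park & Park (2019) to the optimal $\log p$, without incoherence or bounded counts. For mixed signs, it shows that some further assumption is indispensable, even at $d=1$.

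### 2.5 Structural learning

The upper bounds in Theorem 1 come from two algorithms. Hats denote empirical versions of population quantities. An algorithm stops with an arbitrary output if one of its steps cannot be carried out.

**Learning from zeros.** For distinct $j,k\in U\subseteq V$, let

$$
g(x)=\log\frac{Pr(X_j=0,\ X_k=x,\ \boldsymbol X_{U\setminus\{j,k\}}=\boldsymbol 0)}{Pr(X_j=1,\ X_k=x,\ \boldsymbol X_{U\setminus\{j,k\}}=\boldsymbol 0)},\qquad D_U(k,j)=g(1)-2g(2)+g(3).\tag{3}
$$

Write $k\Rightarrow_Uj$ if $\widehat D_U(k,j)>c_0/2$, where $c_0$ is the constant of Lemma 1.

> **Algorithm 1.** Start with $V'=V$, and repeat until $V'$ is empty.
>
> 1. Find $s\in V'$ and $S\subseteq V'\setminus\{s\}$ with $|S|\le d$ that pass the following test. For every $U$ with $S\cup\{s\}\subseteq U\subseteq V'$ and $|U|\le2d+1$, and every $k\in U\setminus\{s\}$, the relation $s\Rightarrow_Uk$ fails, and $k\Rightarrow_Us$ holds exactly when $k\in S$.
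> 2. Declare $pa(s)=S$ and remove $s$ from $V'$.

Detecting sinks through the curvature of the log density is due to Rolland *et al.* (2022) and, for counts, Song *et al.* (2026). Our reduction to small sets $U$ adapts an extremal-node argument of Peters *et al.* (2014).

**Learning without moments.** Suppose $\mathcal C$ is excitatory, and let $b>0$ be the smallest $\beta$ occurring in $\mathcal C$. Take $j\notin S$, and let $u$ be an affine function of $\boldsymbol X_S$ with all slopes at least $b$. Define

$$
\begin{aligned}
T_1&=Pr\big(u>R,\ X_j\ge1,\ |\log X_j-u|>\tau/2\big)+Pr(u\le R,\ X_j>M),\\
T_2&=E\Big[I(u\le R)\big\{6I(X_j=3)-4e^uI(X_j=2)+e^{2u}I(X_j=1)\big\}\Big].
\end{aligned}\tag{4}
$$

The statistic $T_1$ checks the fit on large counts. The statistic $T_2$ is a bounded analogue of the overdispersion score of Park & Raskutti (2015). The constants $\tau,R,M,\varepsilon_1,\varepsilon_2$ are chosen in Section A.2.

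> **Algorithm 2.** Start with $V'=\emptyset$, and repeat until $V'=V$.
>
> 1. Find $j\notin V'$, $S\subseteq V'$ with $|S|\le d$, and $u$ as above such that $\widehat T_1<2\varepsilon_1$ and $\widehat T_2<\varepsilon_2$.
> 2. Declare $pa(j)=S$ and add $j$ to $V'$.

Algorithm 1 takes polynomial time for fixed $d$. We make no claim about the running time of Algorithm 2.

## 3 Examples

### 3.1 Coefficient sets

Table 1 applies Theorem 1 to five sets. The first is the range used in the simulations of Choi *et al.* (2020), and the second reverses its signs.

Table 1: Minimax sample size for five coefficient sets, with $K=2$.

| Allowed pairs $(\alpha,\beta)$ | $d=1$ | $d\ge2$ |
|---|---|---|
| $[0.3,1]\times[-1,-0.3]$ | $\log p$ | $\log p$ |
| $[-1,-0.3]\times[0.3,1]$ | $\log p$ | $\log p$ |
| Union of the two sets above | exponential | exponential |
| $\{(-1,1),(-1,0)\}$ | exponential | exponential |
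| $\{(-1,-1),(1,2)\}$ | $\log p$ | exponential |

In the last row neither pair is activating, but $3(-1,-1)+2(1,2)=(-1,1)$ is.

In the second row, moment-based scores are undefined already on a path $1\to2\to3$. Indeed, for some constants $c_i>0$,

$$
EX_3\ge c_1Ee^{0.3X_2}\ge c_2E\exp(c_3e^{0.3X_1})=\infty.
$$

### 3.2 A gene knockout

Apply the construction of Theorem 2 to the class consisting of $1\to2$ and $2\to1$. As $h$ grows, gene 2 is expressed in a quarter of the cells under both networks. Under the first, knocking out gene 1 raises this fraction to one half. Under the second, the knockout changes nothing. Choosing between the two predictions takes exponentially many observational samples in $h$.

### 3.3 Limitations

The hard networks produce extremely large counts, and this cannot be avoided. At bounded in-degree, a uniform bound on the means restores the upper bound $O(\log p)$ for every $\mathcal C$ (Lemma 2).

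We do not determine the constant in the exponent. We also leave open the range $K<K_0(\mathcal C)$ in Theorem 1(ii). That range arises only when a combination of elements of $\mathcal C$ is activating but no single element is.

## Broader Impact

Regulatory networks contain both activators and repressors. Our results show that success on simulated networks with one kind of edge does not imply a uniform guarantee for networks with both. They also identify an observable quantity that controls the reliability of Algorithm 1, namely the frequency of nearly silent sets of genes.

---

# Supplementary Material

The positive constants $c,C$ may change from line to line and never depend on $p$ or $n$. The words "earlier" and "last" refer to a fixed topological ordering of $\mathcal G$. A set of nodes is *ancestral* if it contains the parents of all its members.

## A. Proof of Theorem 1

### A.1 Damped networks and the exponential upper bound

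Call $v\in U$ *terminal in $U$* if $U$ contains $pa(v)$ and no proper descendant of $v$. By the local Markov property, the conditional distribution of $X_v$ given $\boldsymbol X_{U\setminus\{v\}}$ is then $q_v$.

**Lemma 1.** *There is $c_0=c_0(\mathcal C,K)>0$ such that the following hold.*

*(a) If $j$ is terminal in $U$, then $D_U(k,j)\ge c_0$ for $k\in pa(j)$, and $D_U(k,j)=0$ for all other $k\in U\setminus\{j\}$.*

*(b) If $k$ is terminal in $U$, then $D_U(k,j)=0$.*

*Proof.* (a) If $k\notin pa(j)$, then $g$ is constant. Otherwise (1) gives

$$
g(x)=\log(1+e^{\phi(x)})-\gamma_j-\beta_{jk}x,\qquad \phi(x)=\delta_j+\alpha_{jk}x+e^{\gamma_j+\beta_{jk}x}.
$$

For real $x$ we have $g''=\sigma(\phi)\phi''+\sigma'(\phi)(\phi')^2$. If $\beta_{jk}\ne0$, then $\phi''>0$. If $\beta_{jk}=0$, then $\phi''=0$ and $\phi'=\alpha_{jk}\ne0$. Hence $g$ is strictly convex. Its second difference is therefore a positive continuous function on the compact set $\mathcal C\times[-K,K]^2$, and we let $c_0$ be its minimum.

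(b) Let $\lambda$ and $\lambda'$ be the rates of $X_k$ when $X_j=0$ and when $X_j=1$, with the other variables in $U$ equal to zero. For $x\ge1$, $g(x)$ is a constant plus $x\log(\lambda/\lambda')$, so its second difference vanishes. ∎

Call $\{\boldsymbol X_U=\boldsymbol x_U\}$ a *small event* if $|U|\le2d+1$ and $\boldsymbol x_U\in\{0,1,2,3\}^U$ has at most two nonzero entries. Let $\pi$ be the least probability of a small event.

**Proposition 1.** *Algorithm 1 returns $\mathcal G$ with probability at least $2/3$ if $n\ge Cd\log p/\pi$, where $C=C(\mathcal C,K)$.*

*Proof.* There are at most $(4p+1)^{2d+1}$ small events. Each $D_U(k,j)$ used by the algorithm is a fixed linear combination of six of their log probabilities. By the multiplicative Chernoff bound and a union bound, all these $D_U(k,j)$ are estimated within $c_0/3$ with probability at least $2/3$. We work on this event.

Suppose that $V'$ is ancestral. Let $s$ be a sink of the subgraph on $V'$. Then $s$ is terminal in every $U$ with $pa(s)\cup\{s\}\subseteq U\subseteq V'$. By Lemma 1, $(s,pa(s))$ passes the test.

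Conversely, suppose that $(s,S)$ passes. Each set $U$ below lies in $V'$, contains $S\cup\{s\}$, and has at most $2d+1$ elements.

1. Let $v$ be the last node of $S\cup\{s\}$. It is terminal in $U=S\cup\{s\}\cup pa(v)$. If $v\in S$, then Lemma 1(b) gives $D_U(v,s)=0$, contradicting $v\Rightarrow_Us$. So every node of $S$ is earlier than $s$.
2. Suppose $s$ has a child $k\in V'$. By the previous step, $k$ is terminal in $U=S\cup\{k\}\cup pa(k)$. Lemma 1(a) gives $s\Rightarrow_Uk$, a contradiction. So $s$ is a sink of the subgraph on $V'$.
3. The node $s$ is terminal in $U=S\cup\{s\}\cup pa(s)$. Lemma 1(a) gives $S=pa(s)$.

Removing a sink keeps $V'$ ancestral, so induction completes the proof. ∎

**Lemma 2.** *We always have $\pi\ge c^p$, where $c=c(\mathcal C,K)$. If $\mathcal C$ is damped, then $\pi\ge c(\mathcal C,K,d)$. If $\max_jEX_j\le\mu$, then $\pi\ge c(\mathcal C,K,d,\mu)$.*

*Proof.* Extend $\boldsymbol x_U$ by zeros to all of $V$. Every node then has a value at most 3 and at most two nonzero parents. Hence each factor $q_j(x_j\mid\boldsymbol x)$ is at least $c(\mathcal C,K)$, which proves the first claim.

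If $\mathcal C$ is damped, the pair $(\sum_k\alpha_{jk}x_k,\sum_k\beta_{jk}x_k)$ is never activating. For all parent values we therefore have $\eta_j\ge\sigma(-K)$ or $\lambda_j\le e^K$, and so

$$
q_j(0\mid\boldsymbol x)\ge\kappa:=\min\{\sigma(-K),\exp(-e^K)\}.
$$

Enlarge $U$ by the parents of its nonzero nodes, require the added nodes to be zero, and reveal all variables in topological order. Given the earlier requirements, each required zero has conditional probability at least $\kappa$. Each required nonzero value has conditional probability at least $c$, since its parents are specified. Thus $\pi\ge c^2\kappa^{4d+1}$.

For the last claim, list $U$ in topological order, and suppose the first $i$ requirements hold with probability at least $c_i$, where $c_0=1$ in this paragraph. By Markov's inequality, with probability at least $c_i/2$ they hold and all parents of the next node are at most $2d\mu/c_i$. This event is determined by earlier nodes. On it, the next requirement has conditional probability bounded below. At most $2d+1$ such steps are needed. ∎

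Proposition 1 and Lemma 2 give $n^*(p)\le C\log p$ for damped $\mathcal C$. Applied with $d=p$, they give the upper bound $e^{Cp}$ for every $\mathcal C$ and unrestricted in-degree.

### A.2 Excitatory networks

Assume that $\alpha\le0$ and $0<b\le\beta\le B$ on $\mathcal C$. For all parent values,

$$
\lambda_j\ge e^{-K},\qquad 1-\eta_j\ge\rho:=\sigma(-K).\tag{5}
$$

We use three elementary facts. First, every Poisson point probability is at most $\max(e^{-\lambda},e^{-1})$. By (5), there is $c_1>0$ with

$$
q_j(y\mid\boldsymbol x)\le1-c_1\quad\text{for all }y,\boldsymbol x.\tag{6}
$$

Second, $q_j(y\mid\boldsymbol x)\le e^{-y}y^y/y!\le y^{-1/2}$ for $y\ge1$. So if $J$ is an interval of length at most $\ell$ determined by the nodes earlier than $j$, then

$$
Pr(X_j\in J,\ X_j\ge t)\le(\ell+1)t^{-1/2}\quad\text{for }t\ge1.\tag{7}
$$

Third, if $N_\lambda\sim\mathrm{Poisson}(\lambda)$ and $a>0$ is fixed, then

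$$
\sup_{\lambda>0}Pr\big(N_\lambda\ge t,\ |\log(N_\lambda/\lambda)|>a\big)\to0\quad\text{as }t\to\infty.\tag{8}
$$

This follows from Markov's inequality when $\lambda\le\sqrt t$ and from Chebyshev's inequality otherwise.

The next lemma says that a count is unlikely to lie on any prescribed large scale.

**Lemma 3.** *$Pr(t\le X_j\le t^6)\to0$ as $t\to\infty$, uniformly over $p$, the network and the node $j$.*

*Proof.* All limits below are uniform in the same sense.

*Step 1: for fixed $\ell$, $Pr(z\le L_j\le z+\ell)\to0$ as $z\to\infty$.* Let $k_1,\dots,k_r$ be the parents of $j$ in topological order. Fix $s>1$ and set $t_i=s^{3^{r-i}}$. If $z>K+dBs^{3^d}$, then $L_j\ge z$ forces $X_{k_i}\ge t_i$ for some $i$.

Suppose $i$ is the last such index. The later parents contribute between $0$ and $dBt_i^{1/3}$ to $L_j$. Thus $z\le L_j\le z+\ell$ places $X_{k_i}$ in an interval of length $(\ell+dBt_i^{1/3})/b$ determined by the earlier parents. Summing (7) over $i$ bounds the probability by $Cs^{-1/6}$, and $s$ is arbitrary.

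*Step 2: for fixed $a>1$, $Pr(t\le X_j\le at)\to0$.* By (8), outside an event of vanishing probability, this event implies $\log t-1\le L_j\le\log t+\log a+1$. Now apply Step 1.

*Step 3.* In the same way, $t\le X_j\le t^6$ implies $\log t-1\le L_j\le6\log t+1$ outside an event of vanishing probability. Let $Y$ be the largest count among the parents of $j$, or zero if there are none. Since all slopes are positive,

$$
bY-K\le L_j\le dBY+K.
$$

For large $t$, some parent therefore lies between $\log t/(2dB)$ and $7\log t/b$. Apply Step 2 to each of the at most $d$ parents. ∎

We next prove a small-ball bound. As in Mendelson (2015), it takes the place of moment assumptions.

**Lemma 4.** *There is $\tau=\tau(\mathcal C,K,d)>0$ such that*

$$
Pr\Big(\Big|a_0+\sum_{k\in U}a_kX_k\Big|>\tau\Big)\ge\tau
$$

*for every network in the class, every $U$ with $|U|\le2d$, and all real coefficients with $\max_{k\in U}|a_k|\ge b$.*

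*Proof.* Otherwise there is a sequence of networks and affine forms along which the form tends to zero in probability. Discard the terms with zero coefficient and label the remaining variables $X_1,\dots,X_r$ in topological order. After passing to a subsequence, $r$ is constant, and each $|a_i|$ with $i\ge1$ either tends to zero or stays above some $a>0$. Let $i_*$ be the last index of the second type. It exists because $\max_i|a_i|\ge b$.

Put $F_i=a_0+\sum_{1\le l\le i}a_lX_l$, so that $F_r\to0$ in probability. Suppose $i>i_*$ and $F_i\to0$ in probability. The event $|F_i|\le1$ places $X_i$ in an interval of length $2/|a_i|$ determined by earlier nodes. By (7),

$$
Pr(X_i\ge|a_i|^{-3})\le Pr(|F_i|>1)+(2/|a_i|+1)|a_i|^{3/2}\to0.
$$

Lemma 3 with $t=|a_i|^{-1/2}$ then gives $Pr(X_i\ge|a_i|^{-1/2})\to0$. Hence $a_iX_i\to0$, and so $F_{i-1}\to0$, in probability.

By downward induction, $F_{i_*}\to0$ in probability. Given the earlier nodes, however, at most one value of $X_{i_*}$ satisfies $|F_{i_*}|<a/2$. By (6), this event has probability at most $1-c_1$, a contradiction. ∎

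We now choose the constants of Algorithm 2. Take $\tau$ from Lemma 4 and set

$$
\nu=\tfrac12\{1-\exp(-e^{-K})\},\qquad \varepsilon_1=\tau\rho\nu/6.
$$

Using (8) and Chebyshev's inequality, choose $R$ so large that

$$
\begin{aligned}
\sup_{\lambda>0}Pr\big(N_\lambda\ge e^{R-\tau/2},\ |\log(N_\lambda/\lambda)|>\tau/2\big)&\le\nu,\\
\sup_{\lambda>e^R}Pr\big(N_\lambda\ge1,\ |\log(N_\lambda/\lambda)|>\tau/2\big)&\le\varepsilon_1/2.
\end{aligned}\tag{9}
$$

Finally, set $M=\max(4,2e^R/\varepsilon_1)$ and $\varepsilon_2=\tau\rho e^{-2M-3K}(1-e^{-\tau})^2/4$.

**Lemma 5.** *Suppose $|S|\le d$ and $S$ contains neither $j$ nor a descendant of $j$. If $S=pa(j)$ and $u=L_j$, then $T_1\le\varepsilon_1$ and $T_2=0$. If $S\ne pa(j)$, then every $u$ allowed in (4) satisfies $T_1\ge3\varepsilon_1$ or $T_2\ge2\varepsilon_2$.*

*Proof.* Given $\boldsymbol X_{S\cup pa(j)}$, the distribution of $X_j$ is $q_j$. Therefore

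$$
T_2=E\big[I(u\le R)(1-\eta_j)e^{-\lambda_j}\lambda_j(\lambda_j-e^u)^2\big].\tag{10}
$$

If $u=L_j$, this is zero. In that case the first term of $T_1$ is at most $\varepsilon_1/2$ by (9), and the second is at most $e^R/M\le\varepsilon_1/2$ by Markov's inequality.

Suppose $S\ne pa(j)$. A node in the symmetric difference of the two sets has a coefficient of absolute value at least $b$ in $L_j-u$. By Lemma 4, the event $|L_j-u|>\tau$ has probability at least $\tau$. Split it into three parts.

- *$u>R$.* Here $|\log N_{\lambda_j}-u|\le\tau/2$ implies the first event in (9). Since $Pr(N_{\lambda_j}\ge1)\ge2\nu$, the first event in $T_1$ has conditional probability at least $\rho\nu$.
- *$u\le R$ and $\lambda_j>2M$.* By Chebyshev's inequality, the second event in $T_1$ has conditional probability at least $\rho(1-2/M)\ge\rho\nu$.
- *$u\le R$ and $\lambda_j\le2M$.* Here $|\lambda_j-e^u|\ge\lambda_j(1-e^{-\tau})$. The integrand of (10), which is nonnegative everywhere, is at least $\rho e^{-2M-3K}(1-e^{-\tau})^2$.

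If the first two parts together have probability at least $\tau/2$, then $T_1\ge3\varepsilon_1$. Otherwise the third part does, and $T_2\ge2\varepsilon_2$. ∎

It remains to estimate $T_1$ and $T_2$ uniformly in $u$. Fix $(j,S)$. The events in $T_1$, and the events $\{X_j=y,\ t<u\le R\}$ with $t\in[-\infty,R]$, are Boolean combinations of a bounded number of half-spaces in the vector $(\boldsymbol X_S,X_j,\log\max(X_j,1))$. They form a class whose Vapnik–Chervonenkis dimension $v$ is bounded in terms of $d$. Let $\Delta$ be the largest error of an empirical probability over this class. The Vapnik–Chervonenkis inequality (Devroye *et al.*, 1996, Theorem 12.5), with Sauer's lemma, states that

$$
Pr(\Delta>s)\le8(n+1)^ve^{-ns^2/32}.
$$

For $r=1,2$ we have $e^{ru}I(u\le R)=\int_{-\infty}^Rre^{rt}I(t<u\le R)\,dt$. Hence both $|\widehat T_1-T_1|$ and $|\widehat T_2-T_2|$ are at most $C\Delta$. There are at most $p^{d+1}$ pairs $(j,S)$. So for $n\ge C\log p$, all the errors are smaller than $\min(\varepsilon_1,\varepsilon_2)$ with probability at least $2/3$.

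On this event, suppose the set $V'$ in Algorithm 2 is ancestral. It then contains no descendant of any $j\notin V'$. By Lemma 5, a pair $(j,S)$ can be selected exactly when $S=pa(j)\subseteq V'$. Such a pair exists, and adding $j$ keeps $V'$ ancestral. By induction, Algorithm 2 returns $\mathcal G$.

### A.3 The logarithmic lower bound

Set all intercepts to zero and fix one element of $\mathcal C$. Take $\lfloor p/2\rfloor$ disjoint pairs of nodes, and consider the networks whose only edge $X\to Y$ joins one of these pairs. Under the empty graph, $Pr(Y=y)\ge1/(2e\,y!)$. The Kullback–Leibler divergence from each network to the empty one is therefore at most $C(1+EY^2)$. This is finite because the root $X$ has all exponential moments. Fano's inequality gives $n^*(p)\ge c\log p$ for large $p$, which completes the proof of part (i).

### A.4 The exponential lower bound

Let $r\in\{1,2\}$, let $(\alpha_l,\beta_l)\in\mathcal C$, and let $w_l>0$ be weights such that $\sum_{l\le r}w_l(\alpha_l,\beta_l)$ is activating. The *amplifier* has nodes $(i,l)$ for $1\le i\le h$ and $1\le l\le r$. Node $(i,l)$ has intercepts $\delta=0$ and $\gamma=\log w_l$. It is a parent of every node in layer $i+1$, with coefficients $(\alpha_l,\beta_l)$.

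**Lemma 6.** *For every $\kappa>0$ there are $c,C>0$, independent of $h$, such that $Ee^{-\kappa X_{i,l}}\le Ce^{-ci}$ for all $i$ and $l$.*

*Proof.* Define $m(\boldsymbol x)=\min(-\sum_l\alpha_lx_l,\ \sum_l\beta_lx_l)$, and let $m_i$ be its value on layer $i$. Given layer $i$, the nodes of layer $i+1$ are independent. Each is a structural zero with probability at most $e^{-m_i}$. Otherwise node $(i+1,l)$ is Poisson with mean $w_lt$, where $t=\exp(\sum_l\beta_lX_{i,l})\ge e^{m_i}$.

The function $m$ is continuous and positively homogeneous, and $m(\boldsymbol w)>0$. So there are $a,\epsilon>0$ such that $m(\boldsymbol x)\ge at$ whenever $|x_l-w_lt|\le\epsilon t$ for all $l$. By Chebyshev's inequality,

$$
Pr(m_{i+1}<ae^{m_i}\mid\text{layer }i)\le C_0e^{-m_i}.\tag{11}
$$

Choose $z_0>0$ such that $ae^z\ge2z$ and $(C_0+1)e^{-z/2}\le1/2$ for all $z\ge z_0$. Define $f(z)=1$ for $z<z_0$ and $f(z)=e^{-z/2}$ for $z\ge z_0$. If $m_i\ge z_0$, then (11) gives

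$$
E[f(m_{i+1})\mid\text{layer }i]\le(C_0+1)e^{-m_i}\le f(m_i)/2.
$$

Since $f\le1$, it follows that $E[f(m_{i+1})\mid\text{layer }i]\le f(m_i)$ in every state.

If $m_i<z_0$, then either the structural zero probability in layer $i+1$ exceeds $\sigma(-z_0)$, or $t<e^{z_0}$. In both cases, layer $i+1$ is entirely zero with probability bounded below. The layer after a zero layer has a fixed distribution of full support, so it satisfies $m\ge z_0$ with positive probability. As $f\le1/2$ on $[z_0,\infty)$, we obtain $E[f(m_{i+2})\mid\text{layer }i]\le1-c$.

Thus $E[f(m_{i+2})\mid\text{layer }i]\le(1-c)f(m_i)$ in every state, and hence $Ef(m_i)\le Ce^{-ci}$. Finally,

$$
E[e^{-\kappa X_{i+1,l}}\mid\text{layer }i]\le\min\Big\{1,\ e^{-m_i}+\exp\big(-(1-e^{-\kappa})w_le^{m_i}\big)\Big\}\le Cf(m_i).
$$

Taking expectations proves the lemma. ∎

Now suppose $\mathcal C$ is neither damped nor excitatory. If $\mathcal C$ contains an activating pair, take $r=1$, $w_1=1$ and $K_0=0$. Otherwise $d\ge2$, and Carathéodory's theorem for cones in the plane gives an activating combination with $r=2$. In that case take $K_0=\max_l|\log w_l|$. For $K\ge K_0$, the amplifier satisfies the constraints of the class.

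Since $\mathcal C$ is not excitatory, it contains a pair $(\alpha,\beta)$ with $\alpha>0$ or $\beta\le0$. Let $q(\cdot\mid x)$ be the distribution of a node with zero intercepts and a single parent, joined to it by this pair. There are a distribution $q_\infty$ and a number $\kappa>0$ such that

$$
\mathrm{TV}\{q(\cdot\mid x),q_\infty\}\le e^{-\kappa x}.\tag{12}
$$

Indeed, if $\alpha>0$ or $\beta<0$, take the point mass at zero, with $\kappa=\alpha$ or $\kappa=-\beta$ respectively. The remaining case is $\beta=0$ and $\alpha<0$, where we take $\mathrm{Poisson}(1)$ and $\kappa=-\alpha$.

Build an amplifier with $h=\lfloor(p-1)/r\rfloor$ layers, add one such node, and leave any remaining node isolated. Let the parent of the added node be $(h,1)$ in one network $P$ and $(h-1,1)$ in another network $P'$. The graphs differ, while (12) and Lemma 6 give

$$
\mathrm{TV}(P,P')\le Ee^{-\kappa X_{h,1}}+Ee^{-\kappa X_{h-1,1}}\le Ce^{-cp}.
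$$

An estimator that succeeds with probability $2/3$ under both networks requires $n\,\mathrm{TV}(P,P')\ge1/3$. This proves part (ii). ∎

## B. Proof of Theorem 2

We first construct a binary distribution shared by the whole class. For a DAG $H$ and numbers $r_v\in(0,1)$, generate $\boldsymbol Z$ in topological order. If some parent of $v$ equals one, set $Z_v=0$. Otherwise draw $Z_v\sim\mathrm{Bernoulli}(r_v)$. Let $\mu$ be the distribution obtained from one fixed member of $\mathcal H$ with all $r_v=1/2$.

An edge $k\to j$ is *covered* if $pa(j)=pa(k)\cup\{k\}$. Any two Markov equivalent DAGs are joined by a sequence of covered edge reversals, with every intermediate graph in the same class (Chickering, 1995).

Consider one such reversal. If some node of $pa(k)$ equals one, then $Z_k=Z_j=0$ under either orientation. Otherwise $(Z_k,Z_j)$ equals $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $r_k$, $(1-r_k)r_j$ and $(1-r_k)(1-r_j)$. The reversed edge gives the same probabilities with

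$$
r_j'=(1-r_k)r_j,\qquad r_k'=r_k/(1-r_j'),
$$

both of which lie in $(0,1)$. The other factors are unchanged. Hence every $H\in\mathcal H$ generates $\mu$ with suitable numbers $r_v^H$.

The original representation shows that $\mu(\boldsymbol Z_U=\boldsymbol 0)\ge2^{-|U|}$ for all $U$, and therefore $\mu(Z_v=1)\ge2^{-d-1}$. Now $r_v^H$ is the conditional probability of $Z_v=1$ given that its parents in $H$ are zero. It follows that

$$
r_v^H\ge\mu(Z_v=1)\ge2^{-d-1},\qquad 1-r_v^H\ge\mu(Z_v=0,\ \boldsymbol Z_{pa_H(v)}=\boldsymbol 0)\ge2^{-d-1}.
$$

Define $P_H$ as follows. Use coefficients $(-1,1)$ along the path, $(0,1)$ on the edges from $W_h$ to $H$, and $(1,0)$ within $H$. Set $\delta_v=\log\{(1-r_v^H)/r_v^H\}$ for the nodes of $H$, and set all other intercepts to zero. This gives (i).

Under $P^\circ$, let the path have the same distribution as under $P_H$, and let $X_v=Z_vN_v$. Here the $N_v$ are independent $\mathrm{Poisson}(e^{W_h})$ variables given the path, and $\boldsymbol Z\sim\mu$ is independent of everything else. Adjacent nodes never both have $Z=1$, and $Pr(N_v>0)\ge1-e^{-1}>1/2$. This gives (iii).

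For (ii), generate $P_H$ with the same path and the same $N_v$. Write its counts as $\widetilde Z_vN_v$, where $\widetilde Z_v$ indicates that $v$ is not a structural zero. Couple $\widetilde{\boldsymbol Z}$ and $\boldsymbol Z$ in a topological order of $H$, and suppose they agree before $v$.

If all parents of $v$ in $H$ have $Z_k=0$, both indicators are $\mathrm{Bernoulli}(r_v^H)$, and we make them equal. Otherwise $Z_v=0$, while $\widetilde Z_v=1$ has conditional probability at most $e^{-\delta_v}\sum_{k\in pa_H(v)}e^{-N_k}$. Moreover,

$$
E(e^{-N_k}\mid W_h)=\exp\{-(1-e^{-1})e^{W_h}\}\le e^{-W_h/2}.
$$

The path is an amplifier with $r=1$. By Lemma 6, the coupling fails with probability at most $md2^{d+1}Ee^{-W_h/2}\le Cme^{-ch}$, which proves (ii).

Finally, for a sample from $P^\circ$, the probabilities of the outputs $H^+$ sum to at most one. Replacing $P^\circ$ by $P_H$ changes the probability of the output $H^+$ by at most $Cnme^{-ch}$. Averaging over $H$ gives the last assertion. ∎

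## C. Proof of Theorem 3

**Lower bounds.** Section A.3 applies with $\eta_j=0$. Suppose $\mathcal C$ contains both signs. Build an amplifier with $r=1$ and $w_1=1$ from a positive coefficient $\beta_1$. The proof of Lemma 6 holds with $m(x)=\beta_1x$ and with the structural zeros omitted. A negative coefficient satisfies (12) with the point mass at zero. The two networks at the end of Section A.4 then give $n^*(p)\ge e^{cp}$.

**Upper bounds.** If all coefficients are positive, Section A.2 applies unchanged, since it uses $\eta_j$ only through the bound $1-\eta_j\ge\rho$.

In the other cases, the proof of Lemma 2 gives a known bound $\pi\ge\pi_0$. Here $\pi_0$ is a constant if all coefficients are negative, and $\pi_0=c^p$ in general. Let $S$ have at most $d$ elements and contain neither $j$ nor a descendant of $j$. Put

$$
\omega=I(\boldsymbol X_S=\boldsymbol 0)e^{-\lambda_j},\qquad M_y=y!\,Pr(X_j=y,\boldsymbol X_S=\boldsymbol 0)=E(\omega\lambda_j^y).
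$$

With $(\omega',\lambda_j')$ an independent copy of $(\omega,\lambda_j)$,

$$
\Gamma(j,S):=M_0M_2-M_1^2=\tfrac12E\big[\omega\omega'(\lambda_j-\lambda_j')^2\big].
$$

If $pa(j)\subseteq S$, then $\lambda_j$ is constant where $\omega>0$, so $\Gamma(j,S)=0$.

If $k\in pa(j)\setminus S$, consider two configurations of $S\cup pa(j)$: all zeros, and all zeros except $X_k=1$. Each has probability at least $\pi_0$. They give the rates $e^{\gamma_j}$ and $e^{\gamma_j+\beta_{jk}}$, which are bounded and differ by at least a constant. Hence $\Gamma(j,S)\ge c_2\pi_0^2$, where $c_2=c_2(\mathcal C,K)>0$.

By Hoeffding's inequality, $C\pi_0^{-4}d\log p$ samples estimate every $\Gamma(j,S)$ within $c_2\pi_0^2/3$, with probability at least $2/3$. Grow an ancestral set $V'$ as in Algorithm 2. At each step, select $j\notin V'$ for which some $S\subseteq V'$ with $|S|\le d$ has $\widehat\Gamma(j,S)<c_2\pi_0^2/2$, and take a smallest such $S$. The sets that qualify are exactly those containing $pa(j)$, so $S=pa(j)$.

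This gives $n^*(p)\le C\log p$ for negative coefficients and $n^*(p)\le e^{Cp}$ in general. ∎
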